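# Class Merging under the Minimum Uncertainty Principle: Sharp Error Bounds and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimum Uncertainty Learning (MUL), proposed by Luo and Ren for generalized label shift, makes a representation discriminative by maximizing the sum of squared kernel distances between its class-conditional distributions. We ask how much accuracy this maximization can destroy when the transformation is unconstrained and the distributions are known. For $c$ equally likely classes and a Gaussian or Laplacian kernel, we prove that the worst-case ratio of the resulting Bayes error to the optimal one is exactly $(c+\sqrt{c(c-2)})/2$. This is the first piece of an explicit error curve, which we determine up to an additive $1/(6c^2)$ at every accuracy $N/c$, and exactly when $N\ge c/2$ or $N$ divides $c$. The loss comes from the merging of slightly confusable classes, and no bounded kernel avoids it. With 1000 classes, an attainable accuracy of 94.9% can fall to 1%. We also find the exact error threshold below which label shift is guaranteed to remain identifiable. Finally, maximizing the trace of the square root of the conditional metric operator reduces the ratio to at most $1+1/\sqrt2$ for every $c$.

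## 1 Introduction

Learning under dataset shift requires a representation that both transfers across domains and separates the classes. Under Generalized Label Shift (GLS) [2], the first requirement is that $Z=G(X)$ have the same class-conditional distributions on both domains. For the second, Luo and Ren [1] minimize the *decision uncertainty* by maximizing

$$\mathcal J_{\rm DU}(G)=\sum_{i\ne j}\mathrm{MCMD}^2(P_{Z|y_i},P_{Z|y_j}),$$

where the Maximum Conditional Mean Discrepancy (MCMD) is the distance between kernel mean embeddings. Their motivation is [1, Thm. 2], which asserts, for a generic statistical distance, that a maximizer of the pairwise sum has the least possible Bayes error. For kernel criteria, three regimes should be distinguished.

**(I)** If the classes are separable, the optimum sends each class to its own point and classification is perfect [6].

**(II)** If $G$ is constrained, for example to select or rescale coordinates, a maximizer may discard relevant information [8].

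**(III)** If the classes overlap and $G$ is unconstrained, nothing forces information to be discarded. This is the regime of [1, Thm. 2], and we know of no quantitative analysis of it.

A small example shows that (III) needs one. Take the class-conditional distributions $(\frac34,\frac14,0)$, $(\frac14,\frac34,0)$ and $(0,0,1)$ on three points, with a Gaussian kernel. Sending the three points far apart gives $\mathcal J_{\rm DU}\to7.5$ and error $1/6$. Sending the first two to the same feature gives $\mathcal J_{\rm DU}\to8$ and error $1/3$.

Two questions follow. First, how large can this loss be? Second, can another kernel, or another function of the same embeddings, remove it? Our contributions are as follows.

- We bound the Bayes error of every near-maximizer of $\mathcal J_{\rm DU}$ by an explicit curve, and we obtain the exact worst-case ratio for every $c$.
- We give a condition for classes to merge that does not involve the kernel. It shows that no bounded kernel improves on this ratio.
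- We derive the consequences for label shift, for the identifiability of importance weights, and for the complete MUL objective.
- We show that a square-root criterion has a ratio independent of $c$, and is Bayes optimal under every prior for normalized linear features.

All results concern population quantities. The proofs are in the appendices.

## 2 Related Works

### 2.1 Shift Correction and Kernel Criteria

**Label Shift.** GLS methods match conditional distributions and reweight the labels [1], [2], [3]. The weights are usually obtained by Black Box Shift Estimation (BBSE) [4], which needs an invertible confusion matrix. The later analysis in [3] establishes the sufficiency and necessity of GLS correction. Where it needs linear independence of the transformed conditionals, it assumes it. We determine when maximizing $\mathcal J_{\rm DU}$ guarantees this independence.

**Dependence Maximization.** For uniform labels and the delta kernel on labels, $\mathcal J_{\rm DU}$ is a multiple of the Hilbert–Schmidt Independence Criterion (HSIC) [5]. Our results therefore also apply to the label-dependence term in HSIC-based training [6], [7]. Wu *et al.* [6] treat samples without conflicting labels. The closest negative result is due to Liu and Ruan [8], who show that HSIC-based feature selection can miss relevant variables for all Gaussian-mixture radial kernels. Their result concerns constrained maps and is qualitative. We allow all maps and all bounded kernels, and we compute the loss.

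### 2.2 Bayes Error and Class Merging

**Error Bounds.** Pinelis [9] gives exact bounds on the Bayes error of one classification problem in terms of its summed pairwise total variation distances. The function $\tau$ below is a reparametrization of his upper bound, and the integer inequality behind it goes back to Dawson and Sankoff [10]. His bound, combined with our Lemma 1, would give the ratio $c$. The exact ratio and the curve require comparing two problems, those of $X$ and of $G(X)$, which is done in Lemmas 2 and 3.

**Merging.** Linear discriminant analysis can merge nearby classes when the target dimension is too small [11]. Modularity maximization merges small communities in a large graph, a phenomenon known as the resolution limit [12]. The effect studied here resembles the latter, since it needs no restriction on dimension.

## 3 Theoretical Insight

We first fix the setting. We then state the error bound, the merging condition, and the resulting worst case.

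### 3.1 Setting

A *problem* consists of $c\ge2$ distributions $P_1,\dots,P_c$ on a measurable space $\mathcal X$. A *transformation* is any measurable $G:\mathcal X\to\mathcal Z$, and $Q_i$ is the law of $G(X)$ under $P_i$.

Kernels $k$ on $\mathcal Z$ are positive semidefinite, measurable and bounded, with a separable RKHS and an injective feature map $\phi$. We call $k$ *admissible* if $k(z,z)=1$, $k\ge0$, and there are $c$-tuples of points whose pairwise kernel values are arbitrarily small. Gaussian and Laplacian kernels on $\mathbb R^d$ are admissible for every bandwidth and every $d\ge1$.

Let $\mu_i=\mathbb E_{Q_i}\phi(Z)$ and $\bar\mu=\frac1c\sum_i\mu_i$. Define

$$\mathcal S(G)=\frac{\mathcal J_{\rm DU}(G)}{2c}=\frac1c\sum_{i<j}\|\mu_i-\mu_j\|^2=\sum_i\|\mu_i-\bar\mu\|^2,\qquad \delta(G)=\frac{\sup\mathcal S-\mathcal S(G)}{c}.$$

For admissible kernels, the optimality gap $\delta$ lies in $[0,1]$.

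Write $\varepsilon_p^*$ and $\varepsilon_p^G$ for the Bayes errors of $X$ and $G(X)$ under a prior $p$. We omit $p$ when it is uniform. The supremum of $\mathcal S$ need not be attained, so we define the error of the principle by

$$\varepsilon_p^{\rm DU}=\lim_{\eta\downarrow0}\ \sup\{\varepsilon_p^G:\delta(G)\le\eta\}.$$

### 3.2 Error Bound for Minimum Decision Uncertainty

Let $\tau$ be the piecewise linear interpolant of $\varepsilon/(1-\varepsilon)$ at the points $1-1/m$, that is,

$$\tau(\varepsilon)=2m-m(m+1)(1-\varepsilon)\quad\text{for }\ 1-\tfrac1m\le\varepsilon\le1-\tfrac1{m+1},\quad m=1,2,\dots$$

For $0\le\varepsilon\le1-1/c$, put

$$\Phi_c(\varepsilon)=\varepsilon-\sqrt{\varepsilon^2-\varepsilon\,\tau(\varepsilon)/c},\qquad \kappa_c=\frac1{1-\sqrt{1-2/c}}=\frac{c+\sqrt{c(c-2)}}2.$$

The ratio $\tau(\varepsilon)/\varepsilon$ is nondecreasing. It equals $2$ on the first piece and runs from $m$ to $m+1$ on piece $m\ge2$. Hence $\Phi_c$ is continuous and strictly increasing, and $\Phi_c(\varepsilon)=\varepsilon/\kappa_c$ for $\varepsilon\le1/2$.

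**Theorem 1 (Error bound).** *For an admissible kernel, every problem and every $G$ satisfy*

$$\Phi_c(\varepsilon^G)\le\varepsilon^*+\sqrt{\delta(G)}. \tag{1}$$

*If $c\ge3$, they also satisfy*

$$\varepsilon^G\le\kappa_c\,\big(\varepsilon^*+\delta(G)\big). \tag{2}$$

Thus the conclusion of [1, Thm. 2] does hold for $\mathcal J_{\rm DU}$ with two balanced classes, and with separable classes. Since $\Phi_c\ge\tau/(2c)$ and $\tau(\varepsilon)\ge\varepsilon/(1-\varepsilon)$, we also get the simple bound

$$1-\varepsilon^{\rm DU}\ge\frac1{1+2c\,\varepsilon^*}.$$

The guarantee depends on $c\,\varepsilon^*$ rather than on $\varepsilon^*$. We show next that this is unavoidable.

### 3.3 A Kernel-Free Condition for Merging

Call a problem *grouped* if there are partitions $\mathcal Y_1,\dots,\mathcal Y_N$ of the labels and $\mathcal X_1,\dots,\mathcal X_N$ of $\mathcal X$ such that $P_i(\mathcal X_a)=1$ for $i\in\mathcal Y_a$. Let $n_a=|\mathcal Y_a|$, and let $\bar P_a$ be the average of the $P_i$ in group $a$.

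The maximal correlation [13] within group $a$ is the least $\rho_a\ge0$ such that

$$\sum_{i\in\mathcal Y_a}\big(\mathbb E_{P_i}g-\mathbb E_{\bar P_a}g\big)^2\le n_a\rho_a^2\operatorname{Var}_{\bar P_a}(g)\quad\text{for all }g\in L^2(\bar P_a). \tag{3}$$

We say that $G$ *merges the groups* if it is $\bar P_a$-almost surely constant for each $a$. In that case $\varepsilon^G\ge1-N/c$.

**Theorem 2 (Merging).** *Take any bounded kernel and any grouped problem, and let $\gamma=\min_a(1-n_a/c-\rho_a^2)$.*

*(a) If $\gamma\ge0$, then for every $G$ some $G'$ merges the groups and has $\mathcal S(G')\ge\mathcal S(G)$. In particular, $\varepsilon^{\rm DU}\ge1-N/c$.*

*(b) If $\gamma>0$, every maximizer merges the groups.*

*(c) Let $\gamma>0$, and let a classifier output label $i$ with probability $F_i(z)$, where $|F_i(z)-F_i(z')|\le\beta\|\phi(z)-\phi(z')\|$. For every $G$, its accuracy on $G(X)$ under the uniform prior is at most $N/c+\beta\sqrt{2\delta(G)/\gamma}$.*

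Separating two confusable classes gains one pairwise term. It also spreads each of them over two locations, which lowers their average distance to the other $c-2$ classes. For large $c$, a small overlap makes the second effect dominate.

Parts (b) and (c) show that the loss does not come from choosing a bad maximizing sequence. A near-maximizer can stay injective only through small displacements, which a classifier of bounded sensitivity cannot use.

### 3.4 The Worst Case

For an integer $1\le N<c$, let $\Gamma_c(N)$ be the infimum of $\varepsilon^*$ over all problems with $\varepsilon^{\rm DU}\ge1-N/c$. This is the least amount of overlap that can reduce the accuracy to $N/c$.

**Theorem 3 (Sharpness).** *Let the kernel be admissible and $c\ge2$.*

*(a) The maximum of $\varepsilon^{\rm DU}/\varepsilon^*$ over problems with $\varepsilon^*>0$ equals $\kappa_c$.*

*(b) If $N\ge c/2$ or $N$ divides $c$, then $\Gamma_c(N)=\Phi_c(1-N/c)$. For every other $N$,*

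$$\Phi_c(1-N/c)\le\Gamma_c(N)\le\Phi_c(1-N/c)+\frac1{6c^2}.$$

*The extremal problems do not depend on the kernel. Consequently, for every bounded kernel, the worst-case ratio is at least $\kappa_c$ and the upper bounds on $\Gamma_c(N)$ hold.*

Since $\kappa_c>c-1$ for $c\ge3$, the conclusion of [1, Thm. 2] fails for squared MCMD with three or more classes, whichever bounded kernel is used. Table 1 lists extremal problems.

**Table 1.** Accuracies (%) of extremal problems, computed from Theorem 3 and rounded.

| Classes $c$ | Groups $N$ | $1-\varepsilon^*$ | $1-\varepsilon^{\rm DU}$ |
|---|---|---|---|
| 3 | 2 | 85.9 | 66.7 |
| 12 | 6 | 95.6 | 50 |
| 65 | 13 | 96.9 | 20 |
| 1000 | 500 | 99.95 | 50 |
| 1000 | 10 | 94.9 | 1 |

## 4 Model Analysis under Label Shift

We now consider the most favorable case of GLS. Both domains have the conditionals $P_i$, the source prior is positive, and the target prior is $p$. The transfer uncertainty of [1] then vanishes for every $G$, and $\varepsilon_p^G$ is the best possible target error.

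### 4.1 Target Error and Importance Weights

**Corollary 1.** *For an admissible kernel, if $\max_ip_i\le r\min_ip_i$, then $\varepsilon_p^{\rm DU}\le r\kappa_c\,\varepsilon_p^*$. Conversely, for $c\ge10$ and $r\ge1$, there are a problem and such a prior for which*

$$\varepsilon_p^{\rm DU}\ge\tfrac16(r+1)(c-3)\,\varepsilon_p^*>0$$

*for every bounded kernel.*

So the costs of label imbalance and of many classes multiply.

**Corollary 2 (Identifiability).** *Let $c\ge3$ and let the kernel be admissible. If $\varepsilon^*+\delta(G)<1/(c\kappa_c)$, then the uniform-prior Bayes classifier on $G(X)$ has an invertible confusion matrix. Conversely, every value in $(1/(c\kappa_c),1/c)$ is the Bayes error of a problem whose $P_i$ are linearly independent and in which Theorem 2 merges two classes with $\gamma>0$.*

Merged classes have equal conditionals, so unlabeled target features cannot determine their relative weights. The guarantee needed by BBSE therefore ends exactly at the Bayes error $1/(c\kappa_c)\sim c^{-2}$.

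### 4.2 The Complete Objective

MUL also includes a classification loss $l$. With exact importance weights, its population objective in this setting is

$$\mathcal J_{\rm MUL}(G,F)=\sum_ip_i\,\mathbb E_{P_i}\,l(F(G(X)),i)-\lambda_{\rm DU}\mathcal J_{\rm DU}(G).$$

**Proposition 1.** *Take a grouped problem with $\gamma>0$ and a kernel with $k(z,z)=1$. Suppose that every allowed classifier satisfies $|l(F(z),i)-l(F(z'),i)|\le\beta\,(1-k(z,z'))$. If $\lambda_{\rm DU}>\beta\max_ip_i/(2c\gamma)$, then every minimizer of $\mathcal J_{\rm MUL}$ merges the groups.*

For the Laplacian kernel, the hypothesis holds whenever the functions $z\mapsto l(F(z),i)$ are uniformly bounded and uniformly Lipschitz. A finite weight $\lambda_{\rm DU}$ is then enough to force exact merging.

## 5 Correction via the Conditional Metric Operator

Evaluated on the labels, the conditional metric operator of [1] is the matrix $M_{ij}=\langle\mu_i,\mu_j\rangle$. With $H=I-\frac1c\mathbf 1\mathbf 1^T$, we have $\mathcal S=\operatorname{tr}(HM)$. Consider instead

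$$\mathcal J_{\rm R}(G)=\tfrac1c\operatorname{tr}M^{1/2},\qquad \delta_{\rm R}(G)=\sup\mathcal J_{\rm R}-\mathcal J_{\rm R}(G).$$

This is the normalized nuclear norm of the class means. The objective is not new: Yerxa *et al.* [14] use the nuclear norm of centroids for self-supervised learning. We obtain an error guarantee for it by comparing it with the spherical scoring rule [15].

**Theorem 4 (Correction).**

*(a) For an admissible kernel, every problem and every $G$ satisfy*

$$\varepsilon^G\le\big(1+1/\sqrt2\big)\big(\varepsilon^*+\delta_{\rm R}(G)\big).$$

*(b) For the linear kernel on the unit sphere of $\mathbb R^d$ with $d\ge c$, the maximum of $\mathcal J_{\rm R}$ is attained. Every maximizer satisfies $\varepsilon_p^G=\varepsilon_p^*$ for all priors $p$.*

In the last row of Table 1, part (a) guarantees an accuracy above 91% in place of 1%. The additional computation is one $c\times c$ matrix square root. We do not claim that the constant in (a) is optimal.

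## 6 Conclusion

Maximizing the kernel decision-uncertainty criterion can multiply the Bayes error by $\kappa_c$. This is the exact worst case for admissible kernels, and no bounded kernel does better. The cause is the merging of confusable classes, which can also make label shift unidentifiable. Taking the square root of the conditional metric operator removes the dependence on the number of classes.

The exact value of $\Gamma_c(N)$ for the remaining $N$, the best constant under nonuniform priors, and finite-sample versions remain open.

## Appendix A: Proof of Theorem 1

### A.1 Notation

Fix $G$, and write $\delta=\delta(G)$, $s=c\varepsilon^*$ and $e=c\varepsilon^G$. Then $0\le s\le e\le c-1$.

Let $\nu=\sum_iQ_i$ and $q_i=dQ_i/d\nu$. Define

$$A_i=\{(z,t):0<t<q_i(z)\},\qquad \Omega=\bigcup_iA_i,\qquad n=\sum_i1_{A_i}.$$

In this appendix, unmarked integrals are over $\Omega$ with respect to the product of $\nu$ and Lebesgue measure. Each $A_i$ has measure one, and $A_i\cap A_j$ has measure $o_{ij}=1-\mathrm{TV}(Q_i,Q_j)$. The measure of $\Omega$ is $\int_{\mathcal Z}\max_iq_i\,d\nu$. Hence

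$$\int1=c-e,\qquad\int n=c,\qquad\int n(n-1)=2\sum_{i<j}o_{ij}. \tag{4}$$

Let $h$ be a Bayes classifier on $X$, with confusion matrix $C_{ij}=P_i(h=j)$. Put $E=C-I$, so that $E\mathbf 1=0$ and $\operatorname{tr}E=-s$. For $i\ne j$, put $s_{ij}=C_{ij}+C_{ji}$.

On $\{h=j\}$, the density of $P_i$ is at most that of $P_j$. Therefore $s_{ij}\le1-\mathrm{TV}(P_i,P_j)$. Since $G$ cannot increase total variation,

$$s_{ij}\le o_{ij},\qquad\sum_{i<j}s_{ij}=s. \tag{5}$$

Matrix norms and inner products are Frobenius. Define

$$\Lambda=\|HE\|^2+\frac2c\sum_{i<j}o_{ij}+\frac2c\sum_{i<j}o_{ij}(1-o_{ij}).$$

### A.2 Three Lemmas

**Lemma 1.** *We have $\mathcal S(G)\le\frac2c\sum_{i<j}(1-o_{ij})^2$ and $\sup\mathcal S\ge\|HC\|^2$. Consequently, $c\delta\ge\Lambda-2s$.*

*Proof.* Write $Q_i-Q_j=(1-o_{ij})(R-R')$ with probability measures $R,R'$. Since $\|\phi(z)-\phi(z')\|^2=2-2k(z,z')\le2$, we get $\|\mu_i-\mu_j\|^2\le2(1-o_{ij})^2$. This gives the first bound, whose right side equals $c-1-\frac2c\sum_{i<j}(2o_{ij}-o_{ij}^2)$.

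Next, choose $z_1,\dots,z_c$ whose kernel matrix $K$ tends to $I$. The transformation $x\mapsto z_{h(x)}$ has $M=CKC^T$, so its value of $\mathcal S$ tends to

$$\|HC\|^2=\|H\|^2+2\operatorname{tr}(HE)+\|HE\|^2=c-1-2s+\|HE\|^2.$$

Subtracting the two bounds proves the last claim. ∎

**Lemma 2.** *If $0\le\theta\le1$ and $2\theta-\theta^2\le2/c$, then $\Lambda\ge2e/c+2\theta s-\theta^2e$.*

*Proof.* Let $d_{ij}=C_{ij}-C_{ji}$ and $b=E^T\mathbf 1$. Then $b_j=\sum_id_{ij}$ and $\sum_jb_j=0$. By Cauchy–Schwarz,

$$\|b\|^2=\sum_{i<j}d_{ij}(b_j-b_i)\le\Big(\sum_{i<j}d_{ij}^2\Big)^{1/2}\big(c\|b\|^2\big)^{1/2},$$

so $\|b\|^2/c\le\sum_{i<j}d_{ij}^2$. Also $E_{ii}^2=(\sum_{j\ne i}C_{ij})^2\ge\sum_{j\ne i}C_{ij}^2$, which gives

$$\|E\|^2\ge2\sum_{i\ne j}C_{ij}^2=\sum_{i<j}(s_{ij}^2+d_{ij}^2).$$

It follows that

$$\|HE\|^2=\|E\|^2-\|b\|^2/c\ge\sum_{i<j}s_{ij}^2. \tag{6}$$

For $0\le x\le o\le1$, we have

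$$x^2+(2\theta-\theta^2)\,o(1-o)-2\theta x+\theta^2o=(x-\theta o)^2+2\theta(1-o)(o-x)\ge0.$$

Apply this to each pair $(s_{ij},o_{ij})$ and sum. By (5), (6) and the hypothesis on $\theta$,

$$\Lambda\ge2\theta s+(2/c-\theta^2)\sum_{i<j}o_{ij}.$$

Finally, $2/c\ge2\theta-\theta^2\ge\theta^2$, and $\sum_{i<j}o_{ij}=\int\binom n2\ge\int(n-1)=e$. ∎

**Lemma 3.** *If $m\ge1$ is an integer and $0\le\theta\le m/c$, then*

$$\Lambda\ge2m-m(m+1)(1-\varepsilon^G)+2\theta s-\theta^2e.$$

*Proof.* Define $T_{ij}=\int1_{A_i}1_{A_j}/n$. This matrix is positive semidefinite and doubly stochastic, with trace $c-e$. Thus $L=I-T$ has eigenvalues in $[0,1]$, satisfies $HL=L$, and obeys $\|L\|^2\le\operatorname{tr}L=e$.

Expanding $\|HE+\theta L\|^2\ge0$ gives

$$\|HE\|^2\ge-2\theta\langle L,E\rangle-\theta^2e=2\theta s-\theta^2e-2\theta\sum_{i\ne j}C_{ij}(T_{ii}-T_{ij}). \tag{7}$$

Let $\ell=\sum_{i\ne j}C_{ij}1_{A_i\setminus A_j}$. The rows of $C$ sum to one, so $0\le\ell\le n$. The last sum in (7) equals $\int\ell/n$. By (5),

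$$\int\ell=\sum_{i<j}s_{ij}(1-o_{ij})\le\sum_{i<j}o_{ij}(1-o_{ij}). \tag{8}$$

The identity

$$n(n-1)=2mn-m(m+1)+(n-m)(n-m-1) \tag{9}$$

together with (4) gives

$$\frac2c\sum_{i<j}o_{ij}=2m-m(m+1)(1-\varepsilon^G)+\frac1c\int(n-m)(n-m-1). \tag{10}$$

Combine (7), (8) and (10), using $\theta\le m/c$. Then $\Lambda$ exceeds the claimed bound by at least

$$\frac1c\int(n-m)\Big(n-m-1+\frac{2\ell}n\Big).$$

If $n\ge m+1$, both factors are nonnegative. If $n=m$, the product is zero. If $n\le m-1$, both factors are nonpositive, because $\ell\le n$. ∎

### A.3 Completion of the Proof

To prove (2), take $\theta=1/\kappa_c$, so that $2\theta-\theta^2=2/c$. Lemmas 1 and 2 give

$$c\delta\ge2(1-\theta)(\theta e-s).$$

For $c\ge3$, we have $2(1-\theta)=2\sqrt{1-2/c}>1$. Hence $\theta e-s\le c\delta$, which is (2).

To prove (1), we may assume $e>0$. Let $m\in\{1,\dots,c-1\}$ index a piece of $\tau$ containing $\varepsilon^G$. Write $\tau=\tau(\varepsilon^G)$ and $\bar\theta=1-\sqrt{1-\tau/e}$. Then $c\Phi_c(\varepsilon^G)=\bar\theta e$, so we must show

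$$\bar\theta e-s\le c\sqrt\delta.$$

*Case 1: $m=1$ or $2\le m\le c-2$.* Put $\theta=s/e$. We may assume $\theta<\bar\theta$.

If $m=1$, then $\tau=2e/c$ and Lemma 2 applies to $\theta$. Otherwise $\tau/e\le(m+1)/c$, and

$$\bar\theta\le1-\sqrt{1-(m+1)/c}\le m/c.$$

The second inequality is equivalent to $c\ge m+1+1/(m-1)$, which holds here. So Lemma 3 applies to $\theta$.

In both situations, Lemma 1 gives

$$c\delta\ge\tau-2s+2\theta s-\theta^2e=e(\bar\theta-\theta)(2-\bar\theta-\theta)\ge e(\bar\theta-\theta)^2.$$

Thus $\bar\theta e-s\le\sqrt{ec\delta}\le c\sqrt\delta$.

*Case 2: $m=c-1\ge2$.* Put $u=c-1-e$. The set $A_i\cup A_j$ has measure $2-o_{ij}$ and lies in $\Omega$, so $1-o_{ij}\le u$. By Lemma 1, $\mathcal S(G)\le(c-1)u^2$ and

$$\sup\mathcal S\ge\|HC\|^2\ge\frac{\langle H,HC\rangle^2}{\|H\|^2}=\frac{(c-1-s)^2}{c-1}.$$

Therefore $c-1-s\le(c-1)u+c\sqrt\delta$, that is, $e-s\le(c-2)u+c\sqrt\delta$.

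On this piece $\tau=(c-1)(1-u)$, so $(c-2)u=e-\tau$. Hence $\tau-s\le c\sqrt\delta$. Since $\bar\theta e\le(2\bar\theta-\bar\theta^2)e=\tau$, the claim follows. ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

We replace each group by a random representative, as in Maurey's sampling argument [16]. Draw independent $X_a\sim\bar P_a$, and set $G'=G(X_a)$ on $\mathcal X_a$. Define

$$\xi_a=\phi(G(X_a)),\qquad v_a=\mathbb E\xi_a,\qquad W_a=\mathbb E\|\xi_a-v_a\|^2,$$

$$B=\sum_an_a\|v_a\|^2-\frac1c\Big\|\sum_an_av_a\Big\|^2.$$

Since $\mathcal S(G')=\sum_an_a\|\xi_a\|^2-\frac1c\|\sum_an_a\xi_a\|^2$, independence gives

$$\mathbb E\,\mathcal S(G')=B+\sum_an_a(1-n_a/c)W_a.$$

The vector $v_a$ is the average of the $\mu_i$ in group $a$. Applying (3) to each coordinate of $\phi\circ G$ in an orthonormal basis gives

$$\mathcal S(G)=B+\sum_a\sum_{i\in\mathcal Y_a}\|\mu_i-v_a\|^2\le B+\sum_an_a\rho_a^2W_a.$$

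Therefore

$$c\,\delta(G)\ge\mathbb E\,\mathcal S(G')-\mathcal S(G)\ge\gamma\sum_an_aW_a. \tag{11}$$

Some realization of $G'$ has $\mathcal S(G')\ge\mathbb E\,\mathcal S(G')$, which proves (a).

If $\gamma>0$ and $\delta(G)=0$, every $W_a$ vanishes. Injectivity of $\phi$ then proves (b).

For (c), compare $F_i(G(X))$ with $F_i(G(X_a))$, where $X$ is independent of $X_a$. Since $\sum_iF_i=1$,

$$\sum_{i\in\mathcal Y_a}\mathbb E_{P_i}F_i(G(X))\le1+\beta n_a\sqrt{2W_a}.$$

Sum over $a$ and divide by $c$. Jensen's inequality with weights $n_a/c$, followed by (11), gives the bound. ∎

### B.2 Proof of Theorem 3

Theorem 1 gives $\Phi_c(\varepsilon^{\rm DU})\le\varepsilon^*$, and hence $\Gamma_c(N)\ge\Phi_c(1-N/c)$. It also gives $\varepsilon^{\rm DU}\le\kappa_c\varepsilon^*$, by (2) for $c\ge3$ and by (1) for $c=2$.

For the converse, take $\mathcal X=\{1,\dots,c\}$. Split it into $N$ groups $\mathcal X_a=\mathcal Y_a$ of sizes $n_a\in\{m,m+1\}$, where $1\le m\le c-1$. For parameters $t_a\in[0,1]$, define

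$$P_i(x)=(1-t_a)\,1[x=i]+\frac{t_a}{n_a}\,1[x\in\mathcal Y_a],\qquad i\in\mathcal Y_a. \tag{12}$$

The identity is a Bayes classifier, so $c\varepsilon^*=\sum_a(n_a-1)t_a$. If $\mathbb E_{\bar P_a}g=0$, then $\mathbb E_{P_i}g=(1-t_a)g(i)$. Hence $\rho_a=1-t_a$ when $n_a\ge2$, and $\rho_a=0$ when $n_a=1$.

Let $\vartheta(x)=1-\sqrt{1-x/c}$, and choose $t_a=\vartheta(n_a)$. Then $\gamma\ge0$. By Theorem 2, every bounded kernel has $\varepsilon^{\rm DU}\ge\varepsilon$, where $\varepsilon=1-N/c$.

Put $w_a=(n_a-1)/(c-N)$. These weights sum to one. By (9), $\tau(\varepsilon)=\frac1c\sum_an_a(n_a-1)$. Consequently,

$$\varepsilon^*=\varepsilon\sum_aw_a\vartheta(n_a),\qquad\Phi_c(\varepsilon)=\varepsilon\,\vartheta\Big(\sum_aw_an_a\Big). \tag{13}$$

If $N\ge c/2$ or $N$ divides $c$, all groups of positive weight have the same size, and the two quantities in (13) agree. The choice $N=c-1$ gives $\varepsilon=\kappa_c\varepsilon^*$, which proves (a).

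For every other $N$, we have $m+1=\lceil c/N\rceil\le(c+1)/2\le2c/3$. On $[m,m+1]$, it follows that

$$0\le\vartheta''(x)=\frac{(1-x/c)^{-3/2}}{4c^2}\le\frac{3^{3/2}}{4c^2}.$$

The error of linear interpolation on a unit interval is at most $\frac18\max\vartheta''$. The two quantities in (13) therefore differ by at most $3^{3/2}/(32c^2)<1/(6c^2)$. ∎

## Appendix C: Proofs for Section 4

**Proof of Corollary 1.** We have $\varepsilon_p^G\le c(\max_ip_i)\,\varepsilon^G$ and $\varepsilon_p^*\ge c(\min_ip_i)\,\varepsilon^*$. The upper bound follows from Theorem 3(a).

For the converse, let $\mathcal X=\{1,\dots,c\}$ and $t=3/(c-3)<1/2$. For $i\ne3$, let $P_i$ be the point mass at $i$. Let $P_3$ put masses $t,t,1-2t$ on $1,2,3$. The groups are $\{1,2,3\}$ and singletons.

For the first group, consider $U:L^2(P_1+P_2+P_3)\to\mathbb R^3$ given by $Ug=(\mathbb E_{P_i}g)_{i\le3}$. Then

$$UU^*=\frac1{1+t}\begin{pmatrix}1&0&t\\0&1&t\\t&t&1-t\end{pmatrix},$$

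with eigenvalues $1$, $1/(1+t)$ and $(1-2t)/(1+t)$. The top singular vectors of $U$ are the constants, and by (3), $\rho_1$ is the norm of $U$ on their orthogonal complement. So $\rho_1^2=1/(1+t)=1-3/c$, and Theorem 2(a) applies.

Take $p=\alpha(r,r,1,\dots,1)$, where $\alpha$ normalizes the sum. Then $\varepsilon_p^*=2t\alpha$, while merging the first group gives error at least $(r+1)\alpha$. The ratio is at least $(r+1)(c-3)/6$. ∎

**Proof of Corollary 2.** By (2), $\varepsilon^G<1/c$. The confusion matrix is therefore stochastic with trace greater than $c-1$. Its eigenvalues have modulus at most one, so none of them is zero.

For the converse, use (12) with one pair and $c-2$ singletons, and give the pair a parameter $t\in(1/\kappa_c,1)$. Then $\varepsilon^*=t/c$ and the $P_i$ are linearly independent. Also $(1-t)^2<1-2/c$, so $\gamma>0$. ∎

**Proof of Proposition 1.** Keep $F$ fixed and use the random $G'$ of Appendix B.1. For independent $X,X_a\sim\bar P_a$, we have $\mathbb E[1-k(G(X),G(X_a))]=W_a$. With (11) and $\mathcal J_{\rm DU}=2c\,\mathcal S$, this gives

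$$\mathbb E\,\mathcal J_{\rm MUL}(G',F)-\mathcal J_{\rm MUL}(G,F)\le\Big(\beta\max_ip_i-2c\gamma\lambda_{\rm DU}\Big)\sum_an_aW_a.$$

The right side is negative unless every $W_a$ is zero. ∎

## Appendix D: Proof of Theorem 4

Use the uniform prior. With $q_i$ as in Appendix A, the vector $q(z)=(q_i(z))_i$ is the posterior given $Z=z$, and $Z$ has law $\nu/c$.

Let $V$ map the $i$-th basis vector $\mathbf e_i$ of $\mathbb R^c$ to $\mu_i$. Write its polar decomposition as $V=OM^{1/2}$, where $O$ has operator norm at most one. In both parts $\|\phi(z)\|=1$, so

$$\mathcal J_{\rm R}(G)=\frac1c\sum_i\langle O\mathbf e_i,\mu_i\rangle=\mathbb E\langle Oq(Z),\phi(Z)\rangle\le\mathbb E\|q(Z)\|_2. \tag{14}$$

**(a)** We first show that every probability vector $q$ with largest entry $a$ satisfies

$$\|q\|_2\le1-(2-\sqrt2)(1-a). \tag{15}$$

For $a\ge1/2$, we have $\|q\|_2\le\sqrt{a^2+(1-a)^2}$. This function is convex in $a$ and agrees with the right side of (15) at $a=1/2$ and $a=1$. For $a\le1/2$, we have $\|q\|_2\le\sqrt a$ and

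$$1-\sqrt a=\frac{1-a}{1+\sqrt a}\ge(2-\sqrt2)(1-a).$$

Now (14) and (15) give $\mathcal J_{\rm R}(G)\le1-(2-\sqrt2)\varepsilon^G$. The transformations in the proof of Lemma 1 have $M\to CC^T$. The nuclear norm dominates the trace, so

$$\sup\mathcal J_{\rm R}\ge\tfrac1c\operatorname{tr}\big[(CC^T)^{1/2}\big]\ge\tfrac1c\operatorname{tr}C=1-\varepsilon^*.$$

Hence $(2-\sqrt2)\varepsilon^G\le\varepsilon^*+\delta_{\rm R}(G)$. Since $1/(2-\sqrt2)=1+1/\sqrt2$, this proves (a).

**(b)** Let $\pi(X)$ be the posterior given $X$, so that $q(Z)=\mathbb E[\pi(X)\mid Z]$. By (14) and Jensen's inequality, $\mathcal J_{\rm R}(G)\le\mathbb E\|\pi(X)\|_2$ for every $G$.

For $G=\pi/\|\pi\|_2$, padded with zeros, we have

$$\mathcal J_{\rm R}(G)\ge\frac1c\sum_i\langle\mathbf e_i,\mu_i\rangle=\mathbb E\|\pi(X)\|_2.$$

So the maximum is attained, and every maximizer satisfies

$$\mathbb E\|\pi(X)\|_2=\mathbb E\|q(Z)\|_2=\mathbb E\Big\langle\pi(X),\frac{q(Z)}{\|q(Z)\|_2}\Big\rangle.$$

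Equality in Cauchy–Schwarz makes $\pi(X)$ and $q(Z)$ proportional almost surely. Both sum to one, so they are equal. For every prior $p$, the Bayes rule $\arg\max_ip_i\pi_i(X)$ is then a function of $Z$. ∎
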